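\documentclass[reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{u}}
\newcommand{\up}{\overline{u}}
\newcommand{\Ob}{\overline{\Omega}}

\begin{document}

\title[Hysteresis in the ABC thermistor problem]{Hysteresis and generic
well-posedness for the ABC fractional thermistor problem with
nonincreasing resistivity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the nonlocal thermistor problem with the ABC
(Atangana--Baleanu--Caputo) derivative, at any order and with no smallness
condition on the voltage. In this range weak solutions may jump in time,
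and there may be uncountably many of them. Assume that the resistivity is
Lipschitz, nonincreasing and between two positive constants, that the
initial temperature is bounded, and that the heat transfer coefficient is
continuous in time and between two positive constants. We prove that a
weak solution exists at every voltage. For all but countably many
voltages, exactly one weak solution obeys a natural hysteresis rule. It
depends continuously on the data, and it is the limit of the whole family
of parabolic solutions with vanishing heat capacity. The proof needs no
gradient structure and no nondegeneracy of equilibria, and it also covers
the Caputo--Fabrizio derivative and bounded Lipschitz local reactions. We
deduce that optimal controls exist in uniformly compact control sets.
Finally, we give a nonmonotone resistivity for which the limit fails to
exist on an interval of voltages.
\end{abstract}

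\maketitle

% ---------------------------------------------

\section{Introduction}
\label{sec:1}

Time derivatives with memory are widely used to model heat transfer in
heterogeneous materials. The operators of Caputo and Fabrizio \cite{CF}
and of Atangana and Baleanu \cite{AB} replace the singular kernel of the
Caputo derivative by a bounded one, an exponential or a Mittag--Leffler
function. This changes the nature of the equation. Such a derivative
vanishes at the initial time, so regular solutions exist only for special
initial data \cite{Stynes,DGGS}. In nonlinear problems a second difficulty
appears at positive times, and it is the subject of this paper.

We work with the problem proposed by Sidi Ammi and Torres \cite{ST}:
\begin{equation}
\label{eq1}
\begin{split}
Du-\triangle u&=G_\lambda(u):=\frac{\lambda f(u)}
{\left(\int_\Omega f(u)\,dx\right)^2}
\quad\mbox{in } Q_T=\Omega\times(0,T),\\
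\frac{\partial u}{\partial\nu}&=-\beta u
\quad\mbox{on } S_T=\partial\Omega\times(0,T),\\
u(0)&=u_0\quad\mbox{in }\Omega .
\end{split}
\end{equation}
Here $\Omega\subset\mathbb{R}^N$, $N\ge1$, is bounded, connected and
smooth, and $Du=k*u_t$ is the ABC derivative of order $\alpha\in(0,1)$,
with kernel $k$. The unknown $u$ is the temperature. As in Lacey's
derivation \cite{Lacey}, $f$ is the resistivity and $\lambda>0$ is
proportional to the square of the applied voltage; we simply call
$\lambda$ the voltage. The heat transfer coefficient $\beta$ is the
control.

Since $k$ is bounded, $Du$ equals $k(0)u$ minus a term that depends only
on the past. At each instant, \eqref{eq1} is therefore a nonlinear
elliptic equation. Linear problems of this type are treated in
\cite{DMA,Wakrim}. A contraction argument handles nonlinear ones if the
Lipschitz constant of the source is below $k(0)$ plus the first
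eigenvalue, that is, for low voltage or for $\alpha$ near $1$. For
singular kernels no such condition arises \cite{VZ}. Existence and
uniqueness for \eqref{eq1} are stated in \cite{ST} without this condition,
but the argument there treats the nonlinear term as a given source. In
fact, \eqref{eq1} can have uncountably many weak solutions, and the
temperature can be forced to jump (Proposition~\ref{prop:jump}). Before
the temperature can be controlled, one must decide which solution the
device follows.

The model suggests an answer. For $k(t)=\kappa e^{-\gamma t}$ one has
$Du=\kappa(u-v)$, where $v_t=\gamma(u-v)$ and $v(0)=u_0$. Thus
\eqref{eq1} describes a conductor with no heat capacity of its own, which
exchanges heat with a reservoir. The Mittag--Leffler kernel is a
superposition of such reservoirs. Giving the conductor a small heat
capacity $\eps>0$ leads to the well-posed problem
\begin{equation}
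\label{eq:eps}
\eps u^\eps_t+Du^\eps-\triangle u^\eps=G_\lambda(u^\eps),\qquad
\frac{\partial u^\eps}{\partial\nu}=-\beta u^\eps,\qquad u^\eps(0)=u_0 .
\end{equation}

Let $f$ be Lipschitz, nonincreasing and between two positive constants,
as for a thermistor with negative temperature coefficient. Let $u_0$ be
bounded, and let $\beta$ be continuous in time and between two positive
constants. Our main results are as follows. At every order $\alpha$, and
for all $\lambda$ outside a countable set, the whole family $u^\eps$
converges strongly to a weak solution of \eqref{eq1}
(Theorem~\ref{thm:exist}). The limit is the only weak solution that obeys
a hysteresis rule, stated without reference to $\eps$
(Theorem~\ref{thm:unique}), and it depends continuously on the data
(Theorem~\ref{thm:stab}). The same holds for every nonnegative,
nonincreasing, absolutely continuous kernel. It also holds for local
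sources $F(x,u)+\lambda$, with $F$ bounded and Lipschitz in $u$ but not
necessarily monotone. For the nonlocal source, the monotonicity of $f$
cannot be dropped (Theorem~\ref{thm:osc}).

The limit $\eps\to0$ is a singular perturbation whose fast dynamics has
many equilibria. Tikhonov's theorem \cite{Tikhonov} applies only while an
attracting branch persists, and general limits are measure valued
\cite{AV}. For gradient flows, convergence through jumps was proved by
Zanini \cite{Zanini} under transversality conditions, and along
subsequences by Agostiniani and Rossi \cite{AR} when critical points are
isolated. Agostiniani, Rossi and Savar\'e \cite{ARS} recently treated
infinite dimensions, under hypotheses on the critical set or the critical
values. Wang and Sontag \cite{WS} use monotonicity of the slow system,
with a single attracting fast equilibrium. These results do not give a
strong limit for \eqref{eq:eps}, where no gradient structure is available
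in general, the source is only Lipschitz, and the memory feeds each jump
back into the equation. We assume nothing about the equilibria. To our
knowledge, well-posedness beyond the contraction range is new even for
local sources.

We use the order preservation that Lacey \cite{Lacey} observed for
decreasing $f$. The key point is that one arbitrarily small increase of
the voltage steers any fast orbit to an equilibrium. From this we build a
step function, independent of $\eps$, that separates the solutions at two
different voltages. The steering lemma ends with Hirsch's convergence
criterion for monotone flows \cite{Hirsch}. The countable exceptional set
arises in the same way as the set of fattening levels in the level set
method \cite{ESS}.

The paper is arranged as follows. Section~\ref{sec:2} contains the
hypotheses and the comparison tools. Section~\ref{sec:3} proves
existence, uniqueness and continuous dependence, and Section~\ref{sec:4}
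treats the optimal control problem. Section~\ref{sec:5} describes thermal
runaway for resistivities that decay at infinity. Section~\ref{sec:6}
gives the two counterexamples.

% ---------------------------------------------

\section{Preliminary results}
\label{sec:2}

Throughout, $k:[0,\infty)\to[0,\infty)$ is nonincreasing and absolutely
continuous on compact intervals. We put $\kappa=k(0)$ and $r=-k'\ge0$, so
that $\int_0^tr=\kappa-k(t)$.

\begin{definition}
For $u\in L^2(Q_T)$ and a given initial value $u_0$, set
$$
Du=\kappa u-H[u],\qquad H[u](t)=k(t)u_0+\int_0^tr(t-s)u(s)\,ds .
$$
\end{definition}

If $u$ is absolutely continuous in time and $u(0)=u_0$, an integration by
parts gives $Du=k*u_t$. The ABC derivative corresponds to
$$
k(t)=\frac{B(\alpha)}{1-\alpha}\,
E_{\alpha}\left(-\frac{\alpha}{1-\alpha}\,t^\alpha\right),
$$
where $B(\alpha)>0$ is a normalization and $E_\alpha$ is the
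Mittag--Leffler function. In \cite{ST}, $E_{\alpha,\alpha}$ takes the
place of $E_\alpha$. Both kernels are completely monotone
\cite{Schneider} and tend to $0$ at infinity, so all our results apply to
both, and also to the Caputo--Fabrizio kernel.

We use the following hypotheses:
\begin{itemize}
\item[(H1)] $f:\mathbb{R}\to\mathbb{R}$ is Lipschitz and
$0<c_1\le f\le c_2$;
\item[(H2)] $f$ is nonincreasing;
\item[(H3)] $u_0\in L^\infty(\Omega)$;
\item[(H4)] $0<m\le\beta\le M$, and $\beta:[0,T]\to
L^\infty(\partial\Omega)$ is regulated: for each $\rho>0$ there is a
finite partition of $[0,T]$ on whose open intervals $\beta$ oscillates by
at most $\rho$.
\end{itemize}
Hypothesis (H4) allows piecewise continuous controls. We write
$\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of
$L^2(\Omega)$.

\begin{lemma}
Assume (H1) and (H2). For each compact interval $I\subset(0,\infty)$
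there is $L\ge1$ such that, for $u,v\in L^2(\Omega)$ and
$\lambda\le\lambda'$ in $I$:
\begin{itemize}
\item[(G1)] $|G_\lambda(u)|\le L$, and $G_\lambda$ is $L$-Lipschitz for
the norms of $L^2$ and of $L^\infty$;
\item[(G2)] $u\le v$ implies $G_\lambda(u)+Lu\le G_\lambda(v)+Lv$;
\item[(G3)] $L^{-1}(\lambda'-\lambda)\le G_{\lambda'}(u)-G_\lambda(u)
\le L(\lambda'-\lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
Properties (G1) and (G3) follow from (H1). If $u\le v$, then
$\int_\Omega f(v)\le\int_\Omega f(u)$. Hence
$G_\lambda(v)-G_\lambda(u)\ge\lambda(f(v)-f(u))/(\int_\Omega f(u))^2$,
which gives (G2).
\end{proof}

\begin{remark}
Until the end of Section~\ref{sec:4}, $G_\lambda$ can be any family
satisfying (G1)--(G3). One example is the current-driven source
$\lambda f(u)$ under (H1) alone. Another is $F(x,u)+\lambda$, with $F$
bounded, measurable and uniformly Lipschitz in $u$. Our statements are
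local in $\lambda$, so in the proofs all voltages lie in a fixed, large
interval $I$.
\end{remark}

For $m\le b\le M$, define $A_b:H^1(\Omega)\to H^1(\Omega)'$ by
$$
\langle A_bu,v\rangle=\int_\Omega\nabla u\cdot\nabla v\,dx
+\int_{\partial\Omega}buv\,ds .
$$
This form is coercive. Inequalities in $H^1(\Omega)'$ are tested with
nonnegative functions.

\begin{definition}
A weak solution of \eqref{eq1} is a function $u\in L^2(0,T;H^1(\Omega))$
such that, for almost every $t$,
\begin{equation}
\label{eq:weak}
\kappa u(t)+A_{\beta(t)}u(t)=G_\lambda(u(t))+H[u](t).
\end{equation}
\end{definition}

The initial value enters through $H$. We also need the equation
\begin{equation}
\label{eq:gen}
\eps v_t+\kappa v+A_bv=G_\mu(v)+h,
\end{equation}
whose data $(b,\mu,h)$ may depend on time. Subsolutions and
supersolutions satisfy it with $\le$ and $\ge$. Problem \eqref{eq:eps} is
the case $(b,\mu,h)=(\beta,\lambda,H[v])$. For $\eps>0$, with $h$ given
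or $h=H[v]$, the linear theory \cite{LM} and Picard iteration give a
unique solution for each initial value, in the space
$\mathcal{W}=L^2(0,T;H^1)\cap H^1(0,T;(H^1)')$. This uses only (G1). We
denote the solution of \eqref{eq:eps} by $u^\eps_\lambda$.

\begin{lemma}[Comparison]
\label{lem:comp}
Assume (G1), (G2) and $\eps>0$. Let $u$ be a subsolution and $v$ a
supersolution of \eqref{eq:gen}, of class $\mathcal{W}$ on each interval
of a finite partition, with the same $b$ and $\mu$. Suppose that they
have the same $h$, or that $h=H[u]$ and $h=H[v]$ respectively. If
$u\le v$ initially and the jumps of $u-v$ at the nodes are nonpositive,
then $u\le v$.

If $G_\mu$ is replaced by a constant, then $u\le v$ also holds for
$\eps=0$ and $u,v\in L^2(0,T;H^1)$, with no initial or jump condition.
\end{lemma}

\begin{proof}
Let $d=(u-v)^+$. We have $u\le v+d$, with equality where $d>0$. By (G2),
$G_\mu(u)\le G_\mu(v+d)$ on that set, and so
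$(G_\mu(u)-G_\mu(v),d)\le L\|d\|^2$. Also $H[u]-H[v]\le r*d$, and
$\int_0^t(r*d,d)\le\kappa\int_0^t\|d\|^2$ by Young's inequality. The norm
$\|d\|$ does not increase at the nodes. Testing with $d$ therefore gives
$$
\frac\eps2\|d(t)\|^2+\int_0^t\langle A_bd,d\rangle\le L\int_0^t\|d\|^2 ,
$$
and Gronwall's lemma yields $d=0$. For a constant source the right-hand
side is absent, and coercivity yields $d=0$.
\end{proof}

Let $\psi>0$ be the smooth solution of $A_m\psi=1$, and put
$$
\Psi=1+\|u_0\|_\infty+L\psi,\qquad K=\|\Psi\|_\infty .
$$
Then $A_b\Psi\ge L$, and $|v|\le\Psi$ implies $|H[v]|\le\kappa\Psi$.
Comparison with the constant sources $\pm L$ shows that
$|u^\eps_\lambda|\le\Psi$, and that $|u|\le\Psi$ for every weak solution.
This too uses only (G1).

Since $k$ is continuous and translations are continuous in $L^1$, there
is a nondecreasing function $\omega$, with $\omega(0+)=0$, such that
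\begin{equation}
\label{eq:mod}
\|H[v](t)-H[v](s)\|_\infty\le\omega(|t-s|)\quad\mbox{whenever }|v|\le\Psi .
\end{equation}
Moreover, if $|v_n|,|v|\le\Psi$ and $e_n(t)=\|v_n(t)-v(t)\|_\infty\to0$
for almost every $t$, then
\begin{equation}
\label{eq:Hconv}
\sup_{0\le t\le T}\|H[v_n](t)-H[v](t)\|_\infty\to0 .
\end{equation}
Indeed, the supremum is at most
$R\int_0^Te_n+2K\int_0^T(r-R)^+$ for every $R>0$.

We recall the H\"older estimate for the conormal problem
\cite[Chapter~VI]{Lieberman}. If $z$ is a weak solution of
$z_\tau-\triangle z=F$, $\partial_\nu z=g$ for $0<\tau<1$, and
$|z|,|F|,|g|\le C$, then $z$ is bounded in
$C^\theta(\Ob\times[\frac12,1])$. The exponent $\theta>0$ and the bound
depend only on $C$ and $\Omega$. In the fast time $\tau=t/\eps$, this
gives
\begin{equation}
\label{eq:holder}
\|u^\eps_\lambda(t)\|_{C^\theta(\Ob)}\le C\qquad(\eps\le t\le T),
\end{equation}
with $C$ independent of $\eps$ and of $\lambda\in I$.

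The next lemma shows that a small change of voltage absorbs all other
small errors. Take a smooth function $d_0$ with $d_0=0$ and
$\partial_\nu d_0=1$ on $\partial\Omega$, and set
$\zeta=\sin((4M+K)d_0)$. Then $|\zeta|\le1$ and $\partial_\nu\zeta=4M+K$.

\begin{lemma}
\label{lem:pert}
Assume (G1) and (G3). There is $C_0>0$ with the following property. Let
$v$ solve \eqref{eq:gen}, with $\eps\ge0$ and $|v|\le\Psi$. Let $\rho>0$
and
$$
\phi=\rho\,(\zeta+a(t)),\qquad |a|\le3,\quad\eps|a'|\le3,
$$
with $a$ Lipschitz. Suppose that $m\le\tilde b\le M$,
$|\tilde b-b|\le\rho$ and $|\tilde h-h|\le(2+3\kappa)\rho$. Then, for the
data $(\tilde b,\lambda,\tilde h)$, the function $v+\phi$ is a
supersolution if $\lambda\le\mu-C_0\rho$, and $v-\phi$ is a subsolution
if $\lambda\ge\mu+C_0\rho$.
\end{lemma}

\begin{proof}
Insert $v+\phi$ in the equation with the new data, and note that
$|\phi|\le4\rho$. The boundary residual is
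$\rho\,\partial_\nu\zeta+\tilde b\phi+(\tilde b-b)v\ge0$. The interior
residual is
$$
\eps\phi_t+\kappa\phi-\rho\triangle\zeta+h-\tilde h
+\big(G_\lambda(v)-G_\lambda(v+\phi)\big)+\big(G_\mu(v)-G_\lambda(v)\big).
$$
It is at least
$L^{-1}(\mu-\lambda)-(5+7\kappa+4L+\|\triangle\zeta\|_\infty)\rho$. So we
may take $C_0=L(5+7\kappa+4L+\|\triangle\zeta\|_\infty)$. The case of
$v-\phi$ is symmetric.
\end{proof}

Now fix data $(b,h)$ independent of time, with $m\le b\le M$ and
$|h|\le\kappa\Psi$. The \emph{frozen flow} $S^\mu_\tau$ is the semiflow of
$$
z_\tau+\kappa z+A_bz=G_\mu(z)+h
$$
on the set $\{|z|\le\Psi\}$. By Lemma~\ref{lem:comp}, it leaves this set
invariant and preserves order. It is continuous for the $L^2$ norm. By
the H\"older estimate, each orbit is continuous and precompact in
$C(\Ob)$ for $\tau\ge1$.

\begin{corollary}
\label{cor:gain}
Assume (G1)--(G3). If $\mu'\ge\mu+C_0\rho$ and $|z|\le\Psi$, then
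$S^{\mu'}_\tau z\ge S^\mu_\tau z+\rho$ for all $\tau\ge1$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:pert} with $\eps=1$, $v=S^\mu_\tau z$ and
$a(\tau)=\max(1-3\tau,-2)$. Then $v-\phi$ is a subsolution for $\mu'$. We
have $\phi\ge0$ at $\tau=0$ and $\phi\le-\rho$ for $\tau\ge1$, so
comparison gives the claim.
\end{proof}

% ---------------------------------------------

\section{Existence and uniqueness for \eqref{eq1}}
\label{sec:3}

\subsection{The vanishing heat capacity limit}

We do not know that a given orbit of the frozen flow converges. We show
that it does after one well-timed, arbitrarily small increase of the
voltage.

\begin{lemma}[Steering]
\label{lem:steer}
Assume (G1)--(G3). Fix frozen data $(b,h)$, voltages $\mu<\mu'$ and
$|z|\le\Psi$. There is $\tau_1$ such that the path
$$
y(\tau)=S^\mu_\tau z\quad(\tau\le\tau_1),\qquad
y(\tau)=S^{\mu'}_{\tau-\tau_1}S^\mu_{\tau_1}z\quad(\tau\ge\tau_1)
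$$
converges in $C(\Ob)$ to an equilibrium of $S^{\mu'}$.
\end{lemma}

\begin{proof}
Let $\rho=(\mu'-\mu)/C_0$. By precompactness, there are integers
$\tau_1,p\ge1$ such that $z_1=S^\mu_{\tau_1}z$ satisfies
$\|S^\mu_pz_1-z_1\|_\infty<\rho$. By continuity,
$S^\mu_qz_1\ge z_1-\rho$ for all $q$ in some interval $[p,p+\delta]$ with
$\delta>0$. For these $q$, Corollary~\ref{cor:gain} gives
\begin{equation}
\label{eq:up}
S^{\mu'}_qz_1\ge z_1 .
\end{equation}
Since the flow preserves order, the set of $q$ satisfying \eqref{eq:up}
is closed under addition. It thus contains a half-line $[q_0,\infty)$.
Consequently, $S^{\mu'}_{\tau'}z_1\ge S^{\mu'}_\tau z_1$ whenever
$\tau'\ge\tau+q_0$. Each limit point of this orbit then dominates every
other one, so there is only one. The orbit converges, and its limit is an
equilibrium by continuity of the flow.
\end{proof}

The next result compares solutions whose heat capacities are unrelated.

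\begin{proposition}[Separation]
\label{prop:sep}
Assume (G1)--(G3), (H3) and (H4). If $\lambda<\lambda'$, then
$$
\limsup_{\eps\to0}u^\eps_\lambda(x,t)\le
\liminf_{\eps\to0}u^\eps_{\lambda'}(x,t)
\quad\mbox{for all }(x,t)\in\Ob\times(0,T].
$$
\end{proposition}

\begin{proof}
Choose $\lambda<\mu<\mu'<\lambda'$, and take any $\rho>0$ with
$C_0\rho\le\min(\mu-\lambda,\lambda'-\mu')$. Choose a partition
$0=t_0<\dots<t_n=T$ and coefficients $m\le b_j\le M$ such that
$$
\omega(t_{j+1}-t_j)\le\rho,\qquad
|\beta(t)-b_j|\le\rho\quad\mbox{for }t_j<t<t_{j+1}.
$$

We define a step function $w$, equal to $w_j$ on $(t_j,t_{j+1}]$, by
induction. Set $w_{-1}=u_0$. Once $w$ is known on $(0,t_j]$, put
$h_j=H[w](t_j)$. Let $y_j$ be the path of Lemma~\ref{lem:steer} for the
data $(b_j,h_j)$ that starts at $w_{j-1}$, and let $w_j$ be its limit. At
each step $|h_j|\le\kappa\Psi$ and $|y_j|\le\Psi$, so the induction
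continues. None of these objects depends on $\eps$.

For $t_j<t\le t_{j+1}$, set
$$
v^\eps(t)=y_j\left(\frac{t-t_j}{\eps}\right),\qquad
\phi(t)=\rho\left(\zeta+2-\frac{t-t_j}{t_{j+1}-t_j}\right).
$$
On this interval $v^\eps$ solves \eqref{eq:gen} with $b=b_j$, $h=h_j$ and
a voltage taking the values $\mu$ and $\mu'$. For every $t\in(0,T]$ we
have $v^\eps(t)\to w(t)$ in $C(\Ob)$. Also $0\le\phi\le3\rho$. By
\eqref{eq:mod} and \eqref{eq:Hconv}, for small $\eps$,
$$
|H[v^\eps\pm\phi](t)-h_j|\le(2+3\kappa)\rho\qquad(t_j<t\le t_{j+1}).
$$
So Lemma~\ref{lem:pert} applies on each interval when $\eps$ is small. It
shows that $v^\eps+\phi$ is a supersolution of \eqref{eq:eps} at the
voltage $\lambda$, and that $v^\eps-\phi$ is a subsolution at the voltage
$\lambda'$.

At an interior node $t_j$, the function $\phi$ jumps up by $\rho$. The
jump of $v^\eps$ there is $w_{j-1}-y_{j-1}((t_j-t_{j-1})/\eps)$, which
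tends to $0$ uniformly. Hence, for small $\eps$, the supersolution jumps
up and the subsolution jumps down. Since $v^\eps(0+)=u_0$,
Lemma~\ref{lem:comp} gives
$$
u^\eps_\lambda\le v^\eps+3\rho,\qquad u^\eps_{\lambda'}\ge v^\eps-3\rho
\qquad\mbox{on }(0,T].
$$
It follows that
$\limsup u^\eps_\lambda\le w+3\rho\le\liminf u^\eps_{\lambda'}+6\rho$.
Letting $\rho\to0$ ends the proof.
\end{proof}

\begin{theorem}
\label{thm:exist}
Assume (H1)--(H4) or, more generally, (G1)--(G3), (H3) and (H4). For
every $\lambda>0$, problem \eqref{eq1} has weak solutions $\lo_\lambda$
and $\up_\lambda$ such that
\begin{equation}
\label{eq:sand}
\lo_\lambda\le\liminf_{\eps\to0}u^\eps_\lambda\le
\limsup_{\eps\to0}u^\eps_\lambda\le\up_\lambda\le\lo_{\lambda'}
\quad\mbox{on }\Ob\times(0,T]
\end{equation}
for all $\lambda'>\lambda$. There is a countable set $\Lambda$, depending
on the data, such that for $\lambda\notin\Lambda$ these solutions agree
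almost everywhere. Their common value $u_\lambda$ satisfies
$$
u^\eps_\lambda(t)\to u_\lambda(t)\ \mbox{ in }C(\Ob)\mbox{ for a.e. }t
\qquad\mbox{as }\eps\to0,
$$
and $u^\eps_\lambda\to u_\lambda$ in $L^p(0,T;C(\Ob))$ for $1\le p<\infty$.
\end{theorem}

\begin{proof}
Let $V_\lambda=\limsup_{n\to\infty}u^{1/n}_\lambda$. This function is
measurable, and it is nondecreasing in $\lambda$ by
Proposition~\ref{prop:sep}. Define
$$
\lo_\lambda=\lim_{\mu\uparrow\lambda}V_\mu,\qquad
\up_\lambda=\lim_{\mu\downarrow\lambda}V_\mu .
$$
Proposition~\ref{prop:sep} gives \eqref{eq:sand}. By \eqref{eq:holder},
all these functions are uniformly H\"older continuous in $x$.

The open intervals $(\int_{Q_T}\lo_\lambda,\int_{Q_T}\up_\lambda)$ are
pairwise disjoint. They are therefore empty for $\lambda$ outside a
countable set $\Lambda$. For such $\lambda$ and almost every $t$, we have
$\lo_\lambda(t)=\up_\lambda(t)$ on all of $\Ob$. Then $u^\eps_\lambda(t)$
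converges pointwise by \eqref{eq:sand}, and uniformly by
\eqref{eq:holder}. Dominated convergence gives the limit in
$L^p(0,T;C(\Ob))$.

Testing \eqref{eq:eps} with $u^\eps_\lambda$ bounds this function in
$L^2(0,T;H^1)$ for $\eps\le1$, so it also converges weakly in that space.
The term $\eps\partial_tu^\eps_\lambda$ tends to $0$ as a distribution in
time, while $G_\lambda$ and $H$ are continuous on $L^2(Q_T)$. Thus
$u_\lambda$ satisfies \eqref{eq:weak}.

Finally, let $\lambda$ be arbitrary. Then $\lo_\lambda$ and $\up_\lambda$
are monotone limits of solutions $u_\mu$, with $\mu\notin\Lambda$ and
$\mu\to\lambda$. By \eqref{eq:weak}, these are bounded in
$L^\infty(0,T;H^1)$. Passing to the limit again shows that $\lo_\lambda$
and $\up_\lambda$ are weak solutions.
\end{proof}

\subsection{The hysteresis rule}

We now characterize $u_\lambda$ among all weak solutions. In this
subsection $\beta\in C([0,T];L^\infty(\partial\Omega))$.

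The \emph{initial layer} is the orbit $S^\lambda_\tau u_0$ for the frozen
data $(\beta(0),\kappa u_0)$. If it converges in $C(\Ob)$, we call its
limit $z_\lambda$. For compatible data, that is, when
$A_{\beta(0)}u_0=G_\lambda(u_0)$, we have $z_\lambda=u_0$.

Let $u$ be a weak solution. A function
$w\in H^1(\Omega)\cap L^\infty(\Omega)$ is an \emph{upper barrier} for
$u$ on $[s,t]$ if, for some $c>0$,
$$
w\ge u(s)+c,\qquad
\kappa w+A_{\beta(\sigma)}w\ge G_\lambda(w)+H[u](\sigma)+c
\quad(s\le\sigma\le t).
$$
A \emph{lower barrier} satisfies the reverse inequalities, with $-c$ in
place of $c$.

\begin{definition}
A weak solution $u$ obeys the hysteresis rule if there is a null set of
times outside which the following hold:
\begin{itemize}
\item[(A1)] $z_\lambda$ exists and $\|u(t)-z_\lambda\|_\infty\to0$ as
$t\to0$;
\item[(A2)] for $0<s<t\le T$, the function $u(t)$ lies below every upper
barrier and above every lower barrier on $[s,t]$.
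\end{itemize}
\end{definition}

Condition (A2) allows jumps, but not across a profile that the heat
balance would push back.

\begin{proposition}
\label{prop:order}
Assume (G1)--(G3), (H3) and (H4), with $\beta$ continuous in time. Let
$u$ and $v$ be weak solutions that obey the hysteresis rule, at voltages
$\lambda<\lambda'$. Then $u\le v$ almost everywhere.
\end{proposition}

\begin{proof}
Put $\mu=(\lambda+\lambda')/2$ and $\rho=(\lambda'-\lambda)/(8C_0)$.
Corollary~\ref{cor:gain} gives $z_{\lambda'}\ge z_\lambda+8\rho$. By
(A1), $u\le v$ on some initial time interval. Choose $\delta>0$ such that
$\omega(\delta)\le\rho$ and $\beta$ oscillates by at most $\rho$ on
intervals of length $\delta$.

Let $s>0$ lie outside the relevant null sets, and suppose that $u\le v$
at time $s$ and almost everywhere before it. We show that $u\le v$ almost
everywhere up to time $\min(s+\delta,T)$. Since $\delta$ does not depend
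on $s$, finitely many such steps prove the result.

Freeze the data $b=\beta(s)$ and $h=H[u](s)$. Then $u(s)$ is an
equilibrium of $S^\lambda$. Hence $S^\mu_\tau u(s)$ increases with $\tau$
to an equilibrium $w$ of $S^\mu$. Since $H[v](s)\ge h$, the function
$v(s)$ is a stationary supersolution for $S^{\lambda'}$, and so
$v(s)\ge S^{\lambda'}_\tau u(s)$. Applying Corollary~\ref{cor:gain}
twice, we obtain
$$
u(s)+4\rho\le w\le v(s)-4\rho .
$$
Let $\phi=\rho(\zeta-1)$, so that $-2\rho\le\phi\le0$. For
$s\le\sigma\le s+\delta$ we have
$$
|\beta(\sigma)-b|\le\rho,\qquad|H[u](\sigma)-h|\le\rho,\qquad
H[v](\sigma)\ge h-\rho .
$$
Also $\lambda<\mu-C_0\rho$ and $\mu+C_0\rho<\lambda'$. By
Lemma~\ref{lem:pert} and (G3), $w+\phi$ is an upper barrier for $u$ and
$w-\phi$ is a lower barrier for $v$ on this time interval. Condition (A2)
gives $u(t)\le w+\phi\le w-\phi\le v(t)$ for almost every $t$ in it.
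\end{proof}

\begin{theorem}
\label{thm:unique}
Under the assumptions of Theorem~\ref{thm:exist}, let $\beta$ be
continuous in time. For all but countably many $\lambda$, problem
\eqref{eq1} has exactly one weak solution that obeys the hysteresis rule,
namely $u_\lambda$.
\end{theorem}

\begin{proof}
We begin with the initial layer. Let
$Z_\lambda=\limsup_{\tau\to\infty}S^\lambda_\tau u_0$. For $\mu<\mu'$,
the convergent path of Lemma~\ref{lem:steer} lies between
$S^\mu_\tau u_0$ and $S^{\mu'}_\tau u_0$. Hence
$Z_\mu\le\liminf_{\tau\to\infty}S^{\mu'}_\tau u_0$. Arguing as in
Theorem~\ref{thm:exist}, we find a countable set $\Lambda_0$ such that,
for $\lambda\notin\Lambda_0$, the limit $z_\lambda$ exists and
$Z_\mu\to z_\lambda$ uniformly as $\mu\to\lambda$. Fix
$\lambda\notin\Lambda\cup\Lambda_0$.

To check (A1), take a small $\rho>0$ and choose $\delta$ as in the
preceding proof. Lemma~\ref{lem:pert}, with $a=1$ and
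$\tilde h=H[u^\eps_\lambda]$, and comparison give
$$
S^{\lambda-C_0\rho}_{t/\eps}u_0-2\rho\le u^\eps_\lambda(t)\le
S^{\lambda+C_0\rho}_{t/\eps}u_0+2\rho\qquad(0<t\le\delta).
$$
Thus $Z_{\lambda-2C_0\rho}-2\rho\le u_\lambda(t)\le
Z_{\lambda+C_0\rho}+2\rho$ for almost every $t\le\delta$. This proves
(A1).

To check (A2), let $s<t$ be times at which $u^\eps_\lambda$ converges
uniformly, and let $w$ be an upper barrier for $u_\lambda$ on $[s,t]$.
For small $\eps$ we have $u^\eps_\lambda(s)\le w$. By \eqref{eq:Hconv},
$w$ is also a supersolution of \eqref{eq:gen} on $[s,t]$ for the data
$(\beta,\lambda,H[u^\eps_\lambda])$. Hence $u^\eps_\lambda(t)\le w$, and
so $u_\lambda(t)\le w$. Lower barriers are treated in the same way.

Now let $u$ be any weak solution at the voltage $\lambda$ that obeys the
rule. By Proposition~\ref{prop:order},
$u_{\lambda_1}\le u\le u_{\lambda_2}$ for all
$\lambda_1<\lambda<\lambda_2$ outside $\Lambda\cup\Lambda_0$. Letting
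$\lambda_1,\lambda_2\to\lambda$ gives $\lo_\lambda\le u\le\up_\lambda$,
that is, $u=u_\lambda$.
\end{proof}

\subsection{Continuous dependence}

\begin{theorem}
\label{thm:stab}
Under the assumptions of Theorem~\ref{thm:exist}, let
$\lambda_n\to\lambda$, $\eps_n\to0$, $u_{0,n}\to u_0$ in
$L^\infty(\Omega)$ and $\beta_n\to\beta$ in $L^\infty(S_T)$, where each
$\beta_n$ satisfies (H4). Let $v_n$ be any one of $\lo_{\lambda_n}$,
$\up_{\lambda_n}$ and $u^{\eps_n}_{\lambda_n}$, computed for the data
$(\beta_n,u_{0,n})$. Then
\begin{equation}
\label{eq:stab}
\lo_\lambda\le\liminf_{n\to\infty}v_n\le\limsup_{n\to\infty}v_n
\le\up_\lambda\quad\mbox{on }\Ob\times(0,T].
\end{equation}
If $\lambda\notin\Lambda$, then $v_n\to u_\lambda$ in $L^p(0,T;C(\Ob))$
for $1\le p<\infty$.
\end{theorem}

\begin{proof}
Fix $\lambda_1<\lambda<\lambda_2$, and take $\rho\in(0,1)$ so small that
$\lambda$ lies in the interval
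$I_\rho=(\lambda_1+C_0\rho,\lambda_2-C_0\rho)$. For large $n$, we have
$\lambda_n\in I_\rho$, and $(\beta_n,u_{0,n})$ differs from $(\beta,u_0)$
by at most $\rho$. Let $u^\eps_{\mu,n}$ solve \eqref{eq:eps} with these
data and the voltage $\mu$. Apply Lemma~\ref{lem:pert} with $a=2$, so
that $\rho\le\phi\le3\rho$ and the memory terms differ by at most
$3\kappa\rho$. Comparison gives
$$
u^\eps_{\lambda_1}-3\rho\le u^\eps_{\mu,n}\le u^\eps_{\lambda_2}+3\rho
\qquad(\eps>0,\ \mu\in I_\rho).
$$
So the lower and upper limits of $v_n$ lie between
$\lo_{\lambda_1}-3\rho$ and $\up_{\lambda_2}+3\rho$. Let $\rho\to0$ and
then $\lambda_1,\lambda_2\to\lambda$ to obtain \eqref{eq:stab}. The last
assertion follows from \eqref{eq:holder} and dominated convergence.
\end{proof}

% ---------------------------------------------

\section{Existence of an optimal control}
\label{sec:4}

We keep the cost functional of \cite{ST}, but restrict the controls. Let
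$U$ be a nonempty set of controls satisfying (H4), compact in
$L^\infty(S_T)$. For instance, $U$ may consist of all
$\beta:\overline{S_T}\to[m,M]$ with Lipschitz constant at most a given
number. We write $\lo_\lambda(\beta)$ and $u^\eps_\lambda(\beta)$ for the
states, and set
\begin{align*}
J_\lambda(\beta)&=\int_{Q_T}\lo_\lambda(\beta)\,dx\,dt
+\int_{S_T}\beta^2\,ds\,dt,\\
J^\eps_\lambda(\beta)&=\int_{Q_T}u^\eps_\lambda(\beta)\,dx\,dt
+\int_{S_T}\beta^2\,ds\,dt .
\end{align*}

\begin{theorem}
\label{thm:control}
Assume (H1)--(H3) or, more generally, (G1)--(G3) and (H3), and let $U$ be
as above. For every $\lambda>0$, the functional $J_\lambda$ attains its
minimum $j(\lambda)$ on $U$. For all but countably many $\lambda$,
$$
\lim_{\eps\to0}\,\inf_UJ^\eps_\lambda=j(\lambda).
$$
For such $\lambda$, if $\eps_n\to0$ and $\beta_n\in U$ satisfy
$J^{\eps_n}_\lambda(\beta_n)-\inf_UJ^{\eps_n}_\lambda\to0$, then every
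cluster point of $(\beta_n)$ minimizes $J_\lambda$.
\end{theorem}

\begin{proof}
Let $\beta_n\to\beta$ in $U$ and $\eps_n\to0$. By \eqref{eq:stab} and
Fatou's lemma,
\begin{equation}
\label{eq:lsc}
J_\lambda(\beta)\le\liminf_{n\to\infty}J_\lambda(\beta_n),\qquad
J_\lambda(\beta)\le\liminf_{n\to\infty}J^{\eps_n}_\lambda(\beta_n).
\end{equation}
Since $U$ is compact, the first inequality gives a minimizer, and the
second gives $\liminf_{\eps\to0}\inf_UJ^\eps_\lambda\ge j(\lambda)$.

Let $\lambda'>\lambda$, and let $\beta'$ minimize $J_{\lambda'}$. By
\eqref{eq:sand},
$$
\limsup_{\eps\to0}\,\inf_UJ^\eps_\lambda\le
\limsup_{\eps\to0}J^\eps_\lambda(\beta')\le J_{\lambda'}(\beta')
=j(\lambda').
$$
The function $j$ is nondecreasing, so it is continuous outside a
countable set. At its points of continuity the optimal values converge.
The assertion on cluster points now follows from \eqref{eq:lsc}.
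\end{proof}

% ---------------------------------------------

\section{Thermal runaway}
\label{sec:5}

In the classical equation, a resistivity that decays at infinity can make
the temperature blow up \cite{Lacey}. We show that with a bounded kernel
the solution instead ceases to exist while still bounded.

In this section $u_0=0$, $\kappa>0$, $k(t)\to0$ as $t\to\infty$, and
$m\le\beta\le M$ is independent of time. A \emph{steady state} is a
solution $w\in H^1(\Omega)$ of $A_\beta w=G_\lambda(w)$. This is also the
stationary problem of the classical equation. The next lemma uses the
method of monotone iteration \cite{Sattinger}.

\begin{lemma}
\label{lem:min}
In this setting, assume (H1) and (H2). There is a weak solution $v\ge0$
on $(0,\infty)$ that lies below every weak solution and every steady
state. It is nondecreasing in $t$ and converges to a steady state, weakly
in $H^1(\Omega)$.
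\end{lemma}

\begin{proof}
Since $G_\lambda\ge0$, weak solutions and steady states are nonnegative
by comparison. Set $v_0=0$ and
\begin{equation}
\label{eq:iter}
v_{n+1}=(\kappa+L+A_\beta)^{-1}\big(G_\lambda(v_n)+Lv_n+r*v_n\big).
\end{equation}
By (G2), this map preserves order. By induction, $v_n$ is nondecreasing
in $n$ and in $t$. It lies below every weak solution. It also lies below
$\Psi$ and every steady state, because $r*w\le\kappa w$ for
time-independent $w\ge0$. The limit $v$ satisfies \eqref{eq:weak} for all
$t$, and is bounded in $H^1(\Omega)$. As $t\to\infty$, $v(t)$ increases
to some $v_\infty$, and $(r*v)(t)\to\kappa v_\infty$ because
$\int_0^\infty r=\kappa$. Hence $v_\infty$ is a steady state.
\end{proof}

The heat kernel of $A_M$ is continuous and strictly positive on
$\Ob\times\Ob\times[1,2]$, by the strong maximum principle. Integrating
it in time and using $\beta\le M$, we find $c_0>0$ such that
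\begin{equation}
\label{eq:green}
(\kappa+A_\beta)^{-1}g\ge c_0\int_\Omega g\,dx
\qquad\mbox{for all }0\le g\in L^2(\Omega).
\end{equation}

\begin{theorem}
\label{thm:run}
In the setting of this section, let $f$ be positive, bounded, Lipschitz
and nonincreasing, with $sf(s)\to0$ as $s\to\infty$. For each $\lambda>0$
there are $K_\lambda<\infty$ and $T^*\in[0,\infty]$ such that:
\begin{itemize}
\item[(a)] every weak solution, on any interval $(0,T)$, satisfies
$0\le u\le K_\lambda$;
\item[(b)] a weak solution on $(0,T)$ exists if and only if $T\le T^*$;
\item[(c)] $T^*=\infty$ if and only if a steady state exists;
\item[(d)] if $T>T^*$, then $\|u^\eps_\lambda\|_{L^\infty(Q_T)}\to\infty$
as $\eps\to0$, the norm being infinite if $u^\eps_\lambda$ blows up by
time $T$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $u$ be a weak solution. It is nonnegative by comparison. Let
$$
P(t)=\int_\Omega G_\lambda(u(t))\,dx=\frac{\lambda}{\int_\Omega f(u(t))\,dx}
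$$
be the Joule power. By \eqref{eq:weak} and \eqref{eq:green}, $u\ge c_0P$.
Hence $\lambda\le|\Omega|\,Pf(c_0P)$. Since $sf(s)\to0$, this forces
$P\le P_\lambda$ for some constant $P_\lambda$. Then
$G_\lambda(u)=P^2f(u)/\lambda\le P_\lambda^2f(0)/\lambda$. Comparison
gives (a), with $K_\lambda=1+P_\lambda^2f(0)\|\psi\|_\infty/\lambda$. The
same argument bounds the steady states by $K_\lambda$.

The truncation $s\mapsto f(\min(s,K_\lambda))$ satisfies (H1) and (H2).
Let $v$ be the solution of Lemma~\ref{lem:min} for this resistivity, and
put $T^*=\sup\{t:v(t)\le K_\lambda\}$, with $\sup\emptyset=0$. On
$(0,T^*)$, the function $v$ solves the original problem. Conversely, by
(a), a weak solution $u$ on $(0,T)$ solves the truncated problem, so
$v\le u\le K_\lambda$ there. This proves (b).

If $T^*=\infty$, then $v$ converges to a steady state of the original
problem. If a steady state $w$ exists, then $v\le w\le K_\lambda$ for all
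time. This proves (c).

For (d), suppose that $u^{\eps_n}_\lambda\le R$ on $Q_T$ for some
$\eps_n\to0$. These functions solve \eqref{eq:eps} with $f$ truncated at
$R$. By Theorem~\ref{thm:exist}, the truncated problem has a weak
solution $\lo_\lambda\le R$. It solves the original problem, so
$T\le T^*$.
\end{proof}

\begin{remark}
\label{rem:1d}
The case $0<T^*<\infty$ occurs. Take $\Omega=(-1,1)$ and $\beta$
constant. The Green function of $A_\beta$ is
$$
\frac{(1+\beta(1+x))(1+\beta(1-y))}{2\beta(1+\beta)}\qquad(x\le y).
$$
So a steady state of power $P$ satisfies $w\ge P/(2\beta(1+\beta))$, which
forces $\lambda\le4\beta(1+\beta)\sup_{s>0}sf(s)$. On the other hand, the
iterates \eqref{eq:iter} stay below $1$ as long as
$k(t)\ge\lambda/(4f(1))$. Hence $0<T^*<\infty$ whenever
$4\beta(1+\beta)\sup_{s>0}sf(s)<\lambda<4\kappa f(1)$.
\end{remark}

% ---------------------------------------------

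\section{Two counterexamples}
\label{sec:6}

\subsection{Nonuniqueness and jumps}

The first example shows that a selection rule is needed, and that it must
allow jumps. It applies at every order $\alpha$.

\begin{proposition}
\label{prop:jump}
Let $\kappa>0$ and $k(t)\to0$ as $t\to\infty$. Take $\Omega=(-1,1)$,
$u_0=0$ and a constant $\beta>0$ with $8\beta(1+\beta)<\kappa$. There is
$f$ satisfying (H1) and (H2) such that, for every
$\lambda\in(\kappa,2\kappa)$:
\begin{itemize}
\item[(a)] problem \eqref{eq1} has uncountably many weak solutions, for
every $T$;
\item[(b)] for large $T$, no weak solution satisfying (A1) is continuous
from $(0,T)$ to $L^1(\Omega)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\sigma=\min(1/2,c_0\kappa/8)$, with $c_0$ from \eqref{eq:green}. Let
$f=1$ on $(-\infty,1]$, let $f=\sigma$ on $[2,\infty)$, and let $f$ be
affine in between.

(a) Take $t_0\in(0,T)$ and a measurable set $E\subset(0,t_0)$. Put
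$g(t)=\lambda/4$ on $E$ and $g(t)=\lambda/(4\sigma)$ elsewhere. The
linear equation $u=(\kappa+A_\beta)^{-1}(g+r*u)$ has a unique solution,
by contraction in $L^2(Q_T)$. By comparison, $0\le u\le C$, with $C$
independent of $E$ and $t_0$. For $t\notin E$, \eqref{eq:green} gives
$u\ge c_0\lambda/(2\sigma)\ge4$. For $t\in E$,
$$
u\le\frac{\lambda/4+(\kappa-k(t_0))C}{\kappa}\le1
$$
if $t_0$ is small. In both cases $G_\lambda(u)=g$. So each $E$ gives a
weak solution, which determines $E$ up to a null set.

(b) Let $u$ be a weak solution with power $P$. If $P(t)\ge2/c_0$, then
$u(t)\ge2$, and so $P(t)=\lambda/(2\sigma)\ge4/c_0$. Thus $P$ takes its
values in the disconnected set $[0,2/c_0]\cup\{\lambda/(2\sigma)\}$.

The constant $1/2$ is a supersolution for the initial layer, so
$z_\lambda\le1/2$. By (A1), $P=\lambda/2\ne\lambda/(2\sigma)$ for small
$t$. By the Green function bound in Remark~\ref{rem:1d}, every steady
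state is at least $\lambda/(4\beta(1+\beta))>2$. In one dimension the
convergence in Lemma~\ref{lem:min} is uniform. Hence $u(t)\ge2$ and
$P(t)=\lambda/(2\sigma)$ for large $t$. Therefore $P$ is not continuous,
and neither is $u$.
\end{proof}

\subsection{A nonmonotone resistivity}

The second example shows that (H2) cannot be removed from
Theorem~\ref{thm:exist}. Nonlocal terms are known to produce oscillations
in other scalar equations \cite{FP}. Here we use a resistivity that first
falls and then rises, and that is uniformly close to a constant.

\begin{theorem}
\label{thm:osc}
Let $\kappa>0$, $T>0$ and $\beta\equiv1$. There are an interval $\Omega$,
a smooth $u_0\ge0$, a function $f$ satisfying (H1), and an open interval
of voltages $\lambda$ for which no sequence $u^{\eps_n}_\lambda$ with
$\eps_n\to0$ converges in $L^1(Q_T)$.
\end{theorem}

\begin{proof}
Define the Lipschitz function
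$$
F(s)=\begin{cases}
-5s,&|s|\le1/5,\\
-1,&1/5\le s\le8,\\
(s-10)/2,&8\le s\le12,\\
1,&\mbox{otherwise}.
\end{cases}
$$
Then $|F|\le1$ and $F'\le1/2$. We shall choose $\delta\le1/3$ small, then
$\ell\ge20$ large, and then $t_0\le T$ small. Let $\Omega=(0,\ell)$, and
let $\langle\cdot\rangle$ denote the mean over $\Omega$. Let $\chi$ be a
translate of a fixed smooth function with values in $[0,1]$, equal to $0$
for $x\le3\ell/4$ and to $1$ for $x\ge3\ell/4+1$. Take
$$
f(s)=1+\delta F\left(\frac{s-1}{\delta}\right),\qquad u_0=10\delta\chi,
\qquad\left|\frac{\lambda}{\kappa\ell^2}-1\right|<\delta^2 .
$$
Below, $C$ and the constants in $O(\delta)$ are absolute, while
$C_\delta$ may depend on $\delta$ and $\kappa$ but not on $\ell$ or
$\eps$.

\emph{Reduction to the plane.} Choose $t_0$ with
$\omega(t_0)\le\kappa\delta^2$. Write $u^\eps_\lambda=1+\delta W$ and
$\tau=\kappa t/\eps$. Expanding $G_\lambda$ in $\delta$ and using
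\eqref{eq:mod}, we obtain, for $t\le t_0$,
\begin{equation}
\label{eq:W}
W_\tau-\kappa^{-1}W_{xx}+W=10\chi+F(W)+n+O(\delta),\qquad
n=-2\langle F(W)\rangle .
\end{equation}
The boundary condition is $\partial_\nu W+W=-1/\delta$, and
$W(0)=10\chi-1/\delta$. With this function $n(\tau)$, define $\xi=(X,Y)$
by
\begin{equation}
\label{eq:XY}
X'=-X+F(X)+n,\qquad Y'=-Y+F(10+Y)+n,
\end{equation}
and $X(0)=Y(0)=-1/\delta$. Since $|n|\le2$, we have $|X|,|Y|\le1/\delta$.

Put $Z=(1-\chi)X+\chi(10+Y)$ and $e=W-Z$, so that $e(0)=0$. The function
$Z$ satisfies \eqref{eq:W}, with the same $n$ and without the term
$O(\delta)$, except on an interval of length one. Its residual there, and
in the boundary condition, is at most $C_\delta$. Testing the equation
for $e$ with $e$, and using $F'\le1/2$, we get
\begin{equation}
\label{eq:e}
\frac{d}{d\tau}\|e\|^2+\frac12\|e\|^2\le C\delta^2\ell+C_\delta .
\end{equation}
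For large $\ell$, it follows that $\langle|e|\rangle\le C\delta$ up to
time $t_0$. Hence $n=-\frac32F(X)-\frac12F(10+Y)+O(\delta)$. Thus
$\xi'=\Phi(\xi)+O(\delta)$, where
$$
\Phi(X,Y)=\Big(-X-\tfrac12F(X)-\tfrac12F(10+Y),\
-Y-\tfrac32F(X)+\tfrac12F(10+Y)\Big).
$$

\emph{The solutions $u^\eps_\lambda$ stay away from $1+10\delta\chi$.}
Near the origin $\Phi$ is linear, with matrix
$$
\begin{pmatrix}3/2&-1/4\\15/2&-3/4\end{pmatrix}.
$$
Its trace and determinant both equal $3/4$, so its eigenvalues have
positive real part. There is then a positive definite quadratic form $q$
with $\nabla q\cdot\Phi=|\xi|^2$ near $0$. Fix a small ellipse
$\{q=q_0\}$ in this region. For small $\delta$, $q(\xi(\tau))$ is
strictly increasing whenever $\xi$ is near the ellipse. Since $\xi$
starts outside, it never enters. So there is an absolute $c>0$ with
$|\xi|\ge10c$. For small $\delta$, we obtain
\begin{equation}
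\label{eq:far}
\langle|W-10\chi|\rangle\ge\tfrac15|\xi|-C\delta\ge c
\qquad(\eps>0,\ 0\le t\le t_0).
\end{equation}

\emph{Weak solutions stay close to $1+10\delta\chi$.} Let $1+\delta W$ be
a weak solution of \eqref{eq1}. For almost every $t\le t_0$, $W$
satisfies \eqref{eq:W} without the time derivative. Define $\xi$ by the
stationary version of \eqref{eq:XY}. It has a unique solution because
$F'\le1/2$, and this solution lies in $[-3,3]^2$. The stationary version
of \eqref{eq:e} gives $\langle|e|\rangle\le C\delta$, and then
$\Phi(\xi)=O(\delta)$.

The only zero of $\Phi$ in $[-3,3]^2$ is the origin. Indeed, at a zero
the second component gives $|Y-\frac12F(10+Y)|\le\frac32$, so $|Y|\le2$.
Then $F(10+Y)=Y/2=-F(X)$. The first component now gives $X=0$, and so
$Y=0$. By compactness, $|\xi|$ is as small as we wish when $\delta$ is
small. We may thus arrange that
\begin{equation}
\label{eq:near}
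\langle|W-10\chi|\rangle\le|\xi|+C\delta\le c/2
\qquad\mbox{for a.e. }t\le t_0 .
\end{equation}

Suppose that $u^{\eps_n}_\lambda$ converges in $L^1(Q_T)$. The passage to
the limit in the proof of Theorem~\ref{thm:exist} uses only (G1), so the
limit is a weak solution. It satisfies both \eqref{eq:far} and
\eqref{eq:near}, which is impossible.
\end{proof}

% ---------------------------------------------

\section{Conclusion}

Beyond the contraction range, the ABC thermistor equation need not
determine the temperature. Under (H1)--(H4), with a heat transfer
coefficient continuous in time, we have shown that a hysteresis rule
restores existence, uniqueness and continuous dependence for all but
countably many voltages. The selected solution is the vanishing heat
capacity limit, and optimal controls exist in uniformly compact sets. For
a nonmonotone resistivity the limit can fail to exist. We have not
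treated increasing resistivities in the nonlocal problem, controls that
are merely measurable in time, or optimality conditions in the presence
of jumps.

% ---------------------------------------------

\end{document}
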